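\documentclass[letterpaper,12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title{Scale-free weak synchronization of heterogeneous linear
multi-agent systems: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Stoorvogel, Saberi and Liu proved that scale-free output
synchronization and scale-free weak synchronization are equivalent for
heterogeneous linear agents with linear protocols. In this paper we
give a short proof by induction on the number of agents. If the graph
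has no directed spanning tree, then the trajectory of each agent is
exactly a convex combination of its trajectories in two smaller
networks, started from the same initial states. These networks can be
read off from any nonconstant vector in the kernel of the Laplacian.
The proof is the same in continuous and discrete time. We also give a
short derivation of the asymptotic behavior of the outputs under weak
synchronization.
\end{abstract}

\section{Introduction}

A scale-free protocol for a multi-agent system (MAS) is designed from
the agent model alone. It has to synchronize the outputs of any number
of agents over any weighted graph with a directed spanning tree. Such
designs can be found in \cite{book,discrete}. The spanning tree is then
the last remaining assumption on the network, and one broken link can
destroy it.

Stoorvogel, Saberi and Liu \cite{SSL} determined what survives without
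this assumption. They say that a network achieves weak synchronization
if the relative output measurement of each agent tends to zero. Their
main result \cite[Theorem~2]{SSL} is that linear protocols for linear
agents achieve output synchronization on all graphs with a directed
spanning tree if and only if they achieve weak synchronization on all
graphs. Graphs without a spanning tree are also treated in the later
paper \cite{SSN}, for identical agents and particular nonlinear
adaptive protocols. The only proof of the equivalence known to us is
the original one.

That proof starts from a block triangular form of the Laplacian. Using
the nonnegativity of the inverse of a grounded Laplacian, it constructs
a nonnegative kernel vector for each basic bicomponent. It then
distributes the initial states over the basic bicomponents and shows
that each resulting solution stays on the support of the corresponding
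kernel vector. Finally, it rescales the network on that support and
shows, by a rank computation, that the rescaled network has a directed
spanning tree.

We keep one idea from \cite{SSL}, the rescaling by a kernel vector. In
probability it is known as the Doob transform; see \cite{Doob} and, for
graphs, \cite[Section~2.3]{Rey}. Two observations make the other steps
unnecessary.
\begin{itemize}
\item The rescaled network does not need a spanning tree. For an
induction it only needs fewer agents. Hence any nonconstant kernel
vector $h$ will do, once it is shifted and scaled to have minimum $0$
and maximum $1$.
\item The vector $\one-h$ has the same properties, and the two vectors
add up to $\one$. We can therefore start both rescaled networks from
the given initial states, and recover the given solution by averaging
with weights $h$ and $\one-h$.
\end{itemize}

The proof is in Section~\ref{sec:main}. Its difficult direction uses
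only one fact about graphs: without a directed spanning tree, the
Laplacian has a nonconstant kernel vector. Section~\ref{sec:outputs},
which is not needed for the main theorem, recovers the description of
the outputs in \cite[Theorem~1]{SSL}. None of our proofs relies on a
cited result.

\section{Communication graphs and their Laplacians}

A weighted graph $\G$ consists of a set $\V$ of $N\geq1$ nodes and
weights $a_{ij}\geq0$ with $a_{ii}=0$. There is an edge from $j$ to $i$
when $a_{ij}>0$. The Laplacian $L$ is the matrix defined by
\begin{equation}\label{eq:L}
(Lv)_i=\sum_{j\in\V}a_{ij}(v_i-v_j),
\end{equation}
so that $L\one=0$. We also write $Lv$ for \eqref{eq:L} when the $v_i$
are vectors of a common dimension, but $\ker L$ always denotes a
subspace of $\R^N$.

The graph has a \emph{directed spanning tree} if every node can be
reached from some fixed node. Call a nonempty set of nodes
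\emph{closed} if no edge enters it from outside. A \emph{basic
bicomponent} is a strongly connected component that is closed. The
strongly connected components form an acyclic graph, so every node can
be reached from a basic bicomponent. Hence every closed set contains a
basic bicomponent, and a directed spanning tree exists exactly when the
number $k$ of basic bicomponents equals $1$.

The following facts are classical; see for instance \cite{AC,CV}.

\begin{lemma}\label{lem:ker}
Let $\G$ have $k$ basic bicomponents.
\begin{itemize}
\item[(a)] We have $\dim\ker L\geq k$. In particular, if $\G$ has no
directed spanning tree, then $\ker L$ contains a nonconstant vector.
\item[(b)] Every $h\in\ker L$ is constant on each basic bicomponent,
and attains its maximum and its minimum on basic bicomponents. In
particular, if $\G$ has a directed spanning tree, then $h$ is constant.
\end{itemize}
\end{lemma}

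\begin{proof}
(a) The rows of $L$ indexed by a basic bicomponent $\B$ are supported
on $\B$ and have zero sum, so they span a space of dimension at most
$|\B|-1$. Thus $\rank L\leq N-k$.

(b) Let $S$ be closed and let $i$ maximize $h$ over $S$. All terms of
$\sum_j a_{ij}(h_i-h_j)=0$ are nonnegative, so $h_j=h_i$ whenever
$a_{ij}>0$. The maximizers in $S$ therefore form a closed set, which
contains a basic bicomponent. Apply this to $h$ and $-h$, with $S$ a
basic bicomponent and with $S=\V$.
\end{proof}

\section{Weak synchronization and output synchronization of MAS}

We work in the setting of \cite{SSL}. The agents are
\begin{equation}\label{eq:agent}
x_i^+=A_ix_i+B_iu_i,\qquad y_i=C_ix_i\in\R^p,
\end{equation}
where $x^+(t)$ stands for $\dot x(t)$ in continuous time and for
$x(t+1)$ in discrete time. The protocols are
\begin{equation}\label{eq:protocol}
\xi_i^+=K_i\xi_i+F_i\zeta_i+F_{i,e}\hat\zeta_i+F_{i,m}C_{i,m}x_i,
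\qquad u_i=M_i\xi_i,\qquad \eta_i=N_i\xi_i,
\end{equation}
where the network supplies
\[
\zeta=Ly,\qquad \hat\zeta=L\eta .
\]
The dimensions of $x_i$, $u_i$ and $\xi_i$ may depend on $i$, while the
$\eta_i$ have a common dimension. An agent without the local
measurement $C_{i,m}x_i$ has $F_{i,m}=0$, and an agent without the
additional signal $\hat\zeta_i$ has $F_{i,e}=0$.

In terms of $\chi_i=(x_i,\xi_i)$ and $z_i=(y_i,\eta_i)$, the closed
loop is
\begin{equation}\label{eq:loop}
\chi_i^+=\tilde A_i\chi_i+\tilde B_i(Lz)_i,\qquad
z_i=\tilde H_i\chi_i,\qquad y_i=\tilde C_i\chi_i .
\end{equation}
All that we use about $\tilde A_i,\tilde B_i,\tilde C_i,\tilde H_i$ is
that they do not depend on the graph. The linear system \eqref{eq:loop}
has a unique solution for $t\geq0$ from each initial state.

\begin{definition}
The MAS \eqref{eq:loop} on a given graph achieves
\begin{itemize}
\item \emph{output synchronization} if every solution satisfies
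$y_i(t)-y_j(t)\to0$ as $t\to\infty$ for all $i,j\in\V$;
\item \emph{weak synchronization} if every solution satisfies
$\zeta(t)\to0$ as $t\to\infty$.
\end{itemize}
\end{definition}

A row vector $c$ that annihilates $\ker L$ has the form $c=wL$, and
then $\sum_jc_jy_j=\sum_iw_i\zeta_i$. So, as in \cite{SSL}, weak
synchronization gives
\begin{equation}\label{eq:transfer}
\sum_j c_jy_j(t)\to0
\qquad\text{whenever $ch=0$ for all $h\in\ker L$.}
\end{equation}

\begin{lemma}\label{lem:tree}
On a graph with a directed spanning tree, output synchronization and
weak synchronization are equivalent.
\end{lemma}

\begin{proof}
Output synchronization gives $\zeta\to0$ by \eqref{eq:L}. Conversely,
$h_i-h_j=0$ for all $h\in\ker L$ by Lemma~\ref{lem:ker}(b), so
\eqref{eq:transfer} gives $y_i-y_j\to0$.
\end{proof}

\section{Behavior of the outputs under weak synchronization}
\label{sec:outputs}

The same reasoning describes the outputs on an arbitrary graph.

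\begin{theorem}[{\cite[Theorem~1]{SSL}}]\label{thm:outputs}
Let $\G$ have basic bicomponents $\B_1,\dots,\B_k$, and choose a node
$r_m$ in each $\B_m$. There are numbers $\beta^m_j\geq0$ with
$\sum_m\beta^m_j=1$, depending only on $\G$, with the following
property. If the MAS \eqref{eq:loop} achieves weak synchronization on
$\G$, then every solution satisfies
\begin{itemize}
\item $y_j(t)-y_{r_m}(t)\to0$ for every $j\in\B_m$;
\item $y_j(t)-\sum_{m=1}^k\beta^m_j\,y_{r_m}(t)\to0$ for every
$j\in\V$.
\end{itemize}
\end{theorem}

\begin{proof}
Consider the map $h\mapsto(h_{r_1},\dots,h_{r_k})$ from $\ker L$ to
$\R^k$. By Lemma~\ref{lem:ker}(b) it is injective and independent of
the choice of the $r_m$. By Lemma~\ref{lem:ker}(a) it is then
bijective. The preimages $\beta^1,\dots,\beta^k$ of the unit vectors
are nonnegative by Lemma~\ref{lem:ker}(b). Every $h\in\ker L$ satisfies
\[
h_j=h_{r_m}\quad(j\in\B_m),\qquad
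h_j=\sum_m\beta^m_jh_{r_m}\quad(j\in\V).
\]
Taking $h=\one$ gives $\sum_m\beta_j^m=1$, and \eqref{eq:transfer}
gives the two limits.
\end{proof}

\section{Scale-free output synchronization and scale-free weak
synchronization of heterogeneous MAS}\label{sec:main}

Now fix a family of agents \eqref{eq:agent}, each with its own protocol
\eqref{eq:protocol}. By a \emph{network} we mean a finite selection of
agents from this family together with a weighted graph on them.

\begin{definition}\label{def:sf}
The protocols achieve
\begin{itemize}
\item \emph{scale-free output synchronization} if every network with a
directed spanning tree achieves output synchronization;
\item \emph{scale-free weak synchronization} if every network achieves
weak synchronization.
\end{itemize}
\end{definition}

These are Definitions 3 and 4 of \cite{SSL}. The next result is
Theorem~2 of that paper, where it is stated for continuous time.

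\begin{theorem}\label{thm:main}
Consider a family of linear agents \eqref{eq:agent} with linear
protocols \eqref{eq:protocol}, in continuous or discrete time. The
protocols achieve scale-free output synchronization if and only if they
achieve scale-free weak synchronization.
\end{theorem}

\begin{proof}
The ``if'' part follows from Lemma~\ref{lem:tree}. For the converse,
assume scale-free output synchronization. We show that every network
achieves weak synchronization, by induction on the number of agents.
Lemma~\ref{lem:tree} covers networks with a directed spanning tree,
including those with one agent. For any other network,
Lemma~\ref{lem:ker}(a) provides a nonconstant $h\in\ker L$. Since
$L\one=0$, we may shift and scale it so that
\[
\min_i h_i=0,\qquad \max_i h_i=1 .
\]

Let $g$ be either $h$ or $\one-h$. Then $g\geq0$ and $Lg=0$, and
$\V^g=\{i:g_i>0\}$ is a nonempty proper subset of $\V$. Let $\G^g$ be
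the graph on $\V^g$ with weights $a_{ij}g_j/g_i$, and let $L^g$ be its
Laplacian. We extend each family $v$ indexed by $\V^g$ by zero to $\V$,
and write $gv=(g_iv_i)_{i\in\V}$. Then
\begin{equation}\label{eq:doob}
L(gv)=g\,(L^gv).
\end{equation}
Indeed, $Lg=0$ says that $\sum_ja_{ij}g_i=\sum_ja_{ij}g_j$, so
\[
\sum_j a_{ij}(g_iv_i-g_jv_j)=\sum_j a_{ij}g_j\,(v_i-v_j).
\]
If $g_i>0$, the right side is $g_i(L^gv)_i$. If $g_i=0$, it vanishes,
because the nonnegative numbers $a_{ij}g_j$ then have sum zero.

Take any solution of \eqref{eq:loop} on $\G^g$ and multiply the
equations of agent $i$ by $g_i$. By \eqref{eq:doob} with $v=z$, we see
that $g$ times this solution solves \eqref{eq:loop} on $\G$.

Now let $\chi$ be a solution on $\G$. Let $\chi'$ and $\chi''$ be the
solutions on $\G^h$ and $\G^{\one-h}$ in which each agent $i$ that is
present starts at $\chi_i(0)$. Then
\begin{equation}\label{eq:mix}
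\chi=h\chi'+(\one-h)\chi'',
\end{equation}
because both sides solve \eqref{eq:loop} on $\G$ and agree at $t=0$.
Hence $y=hy'+(\one-h)y''$, and \eqref{eq:doob} gives
\[
\zeta=h\zeta'+(\one-h)\zeta'',\qquad\text{where}\quad
\zeta'=L^hy',\quad \zeta''=L^{\one-h}y''.
\]
Both new networks have fewer agents, so $\zeta'\to0$ and $\zeta''\to0$
by the induction hypothesis. Therefore $\zeta\to0$.
\end{proof}

\begin{remark}
Identity \eqref{eq:mix} holds at every time and for all linear
protocols \eqref{eq:protocol}, whether or not they synchronize. This is
why nothing has to be assumed about the internal states or about
$\hat\zeta$. The identity is the analogue of a familiar fact: an
absorbing Markov chain is a mixture of the chains obtained by
conditioning on where it is absorbed.
\end{remark}

\begin{remark}
Each remaining agent keeps its weighted in-degree, since
$\sum_ja_{ij}g_j/g_i=\sum_ja_{ij}$ for $i\in\V^g$. Hence
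Theorem~\ref{thm:main} and its proof remain valid if both parts of
Definition~\ref{def:sf} are restricted to graphs whose in-degrees obey
prescribed bounds. This matters in discrete time, where the weights are
commonly normalized so that all in-degrees are less than $1$, as in
\cite{discrete}.
\end{remark}

\section{Numerical example}

We carry out the induction step for four arbitrary agents of the form
\eqref{eq:loop}. Let
\[
a_{31}=a_{34}=a_{43}=a_{42}=1,
\]
and let all other weights be zero. Nodes $1$ and $2$ receive no
information, so there is no directed spanning tree. The kernel of $L$
contains $h=(1,0,\tfrac23,\tfrac13)$, and the two smaller networks have
the nonzero weights
\begin{align*}
\G^{h}\text{ on }\{1,3,4\}:&\qquad
a'_{31}=\tfrac32,\quad a'_{34}=\tfrac12,\quad a'_{43}=2,\\
\G^{\one-h}\text{ on }\{2,3,4\}:&\qquad
a''_{42}=\tfrac32,\quad a''_{43}=\tfrac12,\quad a''_{34}=2 .
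\end{align*}
They have directed spanning trees rooted at nodes $1$ and $2$
respectively, so one step suffices. We have $\zeta_1=\zeta_2=0$ and,
for all $t\geq0$,
\[
\zeta_3(t)=\tfrac23\zeta_3'(t)+\tfrac13\zeta_3''(t),\qquad
\zeta_4(t)=\tfrac13\zeta_4'(t)+\tfrac23\zeta_4''(t).
\]
Thus any protocols \eqref{eq:protocol} that achieve output
synchronization on these two three-node graphs achieve weak
synchronization on the four-node graph.

\section{Conclusion}

Every solution of a linear MAS without a directed spanning tree is,
agent by agent, a convex combination of solutions of two smaller
networks. By induction, weak synchronization therefore passes from
graphs with a directed spanning tree to all graphs. This proves the
equivalence theorem of \cite{SSL} without a normal form of the
Laplacian or a basis of its kernel. The argument uses superposition,
and it makes no claim about nonlinear protocols.

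\end{document}
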